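# A Short Convergence Proof for the Smoothing and SAA Method with Non-smooth Objective and Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Luo and Zhang (*Journal of Global Optimization, Vol. 66, 2016*) showed that accumulation points of KKT points of smoothed sample average approximations are almost surely weak KKT points of the original non-smooth stochastic program. They assume an integrable gradient bound, gradient consistency and the Jourani constraint qualification. Their proof also uses closedness of the Clarke normal cone mapping of the abstract constraint set, which is automatic for convex sets and at interior points. Under the same conditions, we give a short self-contained proof from the scalar strong law of large numbers and the Hahn–Banach theorem. We show that the closedness condition is necessary. We also reprove their exponential convergence of optimal values, assuming a Robinson-type regularity condition and exponential moment conditions on a compact relative neighborhood of an optimal solution.

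**Key Words.** Smoothing, sample average approximation, weak KKT point, gradient consistency, strong law of large numbers.

**2020 Mathematics Subject Classification.** 90C15, 90C30, 49J52.

## 1 Introduction

In [6], Lin, Luo and Zhang study the stochastic program

$$\min\ \mathbb E[f(x,\xi)]\quad \text{s.t.}\quad x\in\mathcal X,\ \ g(x)\le 0,\ \ h(x)=0. \tag{1.1}$$

Here $\mathcal X\subset R^n$ is closed, $\xi$ is a random vector with values in $\Xi$, and $f(\cdot,\xi)$, $g:R^n\to R^p$ and $h:R^n\to R^q$ are locally Lipschitz. Extending the work of Xu and Zhang [17], they choose smoothings $\hat f,\hat g,\hat h$, positive parameters $\epsilon_N\to0$ and independent copies $\xi^1,\xi^2,\dots$ of $\xi$. These define the smoothed sample average approximation (SAA)

$$\min\ \frac1N\sum_{i=1}^N\hat f(x,\xi^i,\epsilon_N)\quad \text{s.t.}\quad x\in\mathcal X,\ \ \hat g(x,\epsilon_N)\le 0,\ \ \hat h(x,\epsilon_N)=0. \tag{1.2}$$

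Their main result [6, Theorem 4.2] gives conditions under which accumulation points of KKT points of (1.2) are almost surely weak KKT points of (1.1). Our aim is a simpler proof of this result.

The difficulty is that the gradients are evaluated at points which depend on the sample. The proof in [6] extends the gradient to a set-valued mapping at $\epsilon=0$. It then takes from proofs in [17] both the treatment of this mapping and a law of large numbers for upper semi-continuous set-valued mappings. A separate argument bounds the multipliers. Set-valued laws of this kind were established by Shapiro and Xu [12] and by Norkin and Wets [9], following the law for random sets of Artstein and Vitale [1].

Two later arguments are close to ours. Milz [8] applies the epigraphical law of large numbers (see [2]) to generalized directional derivatives, for Clarke regular integrands and without smoothing. Le [5] combines weak convergence of measures with the formula for the support function of a set-valued integral, assuming outer semi-continuity jointly in the decision and the sample.

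Our proof invokes no set-valued, uniform or epigraphical limit theorem and no measurable selection theorem. It has three steps.

- The scalar strong law, applied to countably many functions fixed in advance, bounds the averaged gradients in each rational direction.
- One Hahn–Banach extension writes each of their accumulation points as the expectation of a generalized gradient.
- One passage to the limit in the normalized KKT system gives the theorem, with no preliminary bound on the multipliers.

Each device is classical. Taking suprema over small neighborhoods goes back to Wald [16] and underlies the epigraphical law. Testing against directions is used in [1, 5, 8], the extension argument is Strassen's [14, Theorem 1], and the normalization is that of the Fritz John conditions. Our contribution is to apply these devices directly to the smooth gradients. This removes the intermediate theory and leaves a complete proof of about one page, given in Section 3.1.

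The remaining parts are not needed for that proof. Section 3.2 shows that a property of the normal cone, used without proof in [6], cannot be dropped. Section 3.3 treats the companion result on optimal values.

## 2 Preliminaries

For a locally Lipschitz mapping $F$, the Clarke generalized Jacobian $\partial F(x)$ is the convex hull of all limits of Jacobians $\nabla F(x_k)$ with $x_k\to x$. For real-valued $F$, let

$$F^0(x;d):=\limsup_{y\to x,\ t\downarrow0}\frac{F(y+td)-F(y)}{t}.$$

By [4, Section 2.1 and Theorem 2.5.1],

$$\partial F(x)=\{s\mid d^Ts\le F^0(x;d)\ \text{for all } d\},\qquad F^0(x;d)=\max_{s\in\partial F(x)}d^Ts. \tag{2.1}$$

**Definition 2.1** A mapping $\hat F(x,\epsilon)$ is a *smoothing* of $F$ if $\hat F(\cdot,0)=F$, $\hat F$ is Lipschitz near each point $(x,0)$, and $\hat F$ is continuously differentiable where $\epsilon\neq0$. It is *gradient consistent* at $\bar x$ if $\pi_x\partial\hat F(\bar x,0)\subset\partial F(\bar x)$, where $\pi_x$ deletes the $\epsilon$-component.

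We use gradient consistency only in the following form. If $(x_k,\epsilon_k)\to(\bar x,0)$ with $\epsilon_k>0$, then

$$\{\nabla_x\hat F(x_k,\epsilon_k)\}\ \text{is bounded and all its accumulation points lie in}\ \partial F(\bar x). \tag{2.2}$$

Indeed, the full Jacobians are eventually bounded by a local Lipschitz constant, and their accumulation points lie in $\partial\hat F(\bar x,0)$ by definition.

Throughout, $\hat f(\cdot,\xi,\cdot)$, $\hat g$ and $\hat h$ are smoothings of $f(\cdot,\xi)$, $g$ and $h$, and $\hat f$ is measurable in $\xi$. Then $\nabla_x\hat f(x,\xi,\epsilon)$ for $\epsilon>0$ and $f^0(x,\xi;d)$ are measurable in $\xi$, since both can be computed from countably many difference quotients. The set $\mathbb E[\partial_xf(x,\xi)]$ consists of the vectors $\mathbb E[s(\xi)]$, where $s$ is integrable and $s(\xi)\in\partial_xf(x,\xi)$ for almost every $\xi$. We write $\mathcal T_{\mathcal X}(x)$ for the Clarke tangent cone and $\mathcal N_{\mathcal X}(x)$ for its polar, the Clarke normal cone.

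**Definition 2.2** (1) A feasible point $\bar x$ of (1.1) is a *weak KKT point* if there are $\lambda\ge0$ and $\mu$ such that $\lambda^Tg(\bar x)=0$ and

$$0\in\mathbb E[\partial_xf(\bar x,\xi)]+\partial g(\bar x)^T\lambda+\partial h(\bar x)^T\mu+\mathcal N_{\mathcal X}(\bar x).$$

(2) A feasible point $x_N$ of (1.2) is a *KKT point* if there are $\lambda_N$ and $\mu_N$ such that

$$-(v_N+A_N^T\lambda_N+B_N^T\mu_N)\in\mathcal N_{\mathcal X}(x_N),\qquad\lambda_N\ge0,\qquad\lambda_N^T\hat g(x_N,\epsilon_N)=0, \tag{2.3}$$

where

$$v_N:=\frac1N\sum_{i=1}^N\nabla_x\hat f(x_N,\xi^i,\epsilon_N),\qquad A_N:=\nabla_x\hat g(x_N,\epsilon_N),\qquad B_N:=\nabla_x\hat h(x_N,\epsilon_N). \tag{2.4}$$

**Definition 2.3** The *Jourani constraint qualification* (JCQ) holds at $\bar x$ if $(\lambda,\mu)=0$ is the only solution of

$$0\in\partial g(\bar x)^T\lambda+\partial h(\bar x)^T\mu+\mathcal N_{\mathcal X}(\bar x),\qquad\lambda\ge0,\qquad\lambda^Tg(\bar x)=0.$$

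**Definition 2.4** The mapping $\mathcal N_{\mathcal X}$ is *closed* at $\bar x$ if $x_k\in\mathcal X$, $u_k\in\mathcal N_{\mathcal X}(x_k)$ and $(x_k,u_k)\to(\bar x,u)$ imply $u\in\mathcal N_{\mathcal X}(\bar x)$.

## 3 Convergence Analysis for the Smoothed SAA Problems

### 3.1 Limits of KKT points

We impose the conditions of [6] on the objective at a point $\bar x\in\mathcal X$.

**Assumption 3.1** There are a neighborhood $V$ of $\bar x$, a number $\epsilon_0>0$ and an integrable function $\kappa$ such that, for almost every $\xi$,

(i) all elements of $\partial_x\hat f(x,\xi,\epsilon)$ have norm at most $\kappa(\xi)$ when $x\in V\cap\mathcal X$ and $\epsilon\in[0,\epsilon_0]$;

(ii) $\hat f(\cdot,\xi,\cdot)$ is gradient consistent at $\bar x$.

We may and do take $\kappa\ge1$.

**Lemma 3.1** *There is an event $\Omega_0$ of probability one on which the following holds for every $\bar x$ satisfying Assumption 3.1. If points $x_N\in\mathcal X$ tend to $\bar x$ along a subsequence, then along that subsequence the vectors $v_N$ in (2.4) are bounded and all their accumulation points lie in $\mathbb E[\partial_xf(\bar x,\xi)]$.*

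**Proof.** (i) *A directional bound.* Let $Z:=\mathcal X\times(0,\infty)$. For $d\in\mathbb Q^n$ and an open ball $U\subset R^{n+1}$ that meets $Z$ and has rational center and radius, put

$$\sigma_{U,d}(\xi):=\sup_{(x,\epsilon)\in U\cap Z}d^T\nabla_x\hat f(x,\xi,\epsilon).$$

By continuity the supremum can be taken over a countable dense subset, so $\sigma_{U,d}$ is measurable. Let $\Omega_0$ be the event that $\frac1N\sum_{i=1}^N\sigma_{U,d}(\xi^i)\to\mathbb E[\sigma_{U,d}]$ for every integrable member of this countable family. It has probability one by the strong law.

Fix an outcome in $\Omega_0$, and let $\bar x$ and the subsequence be as in the statement. Choose rational balls $U_m\ni(\bar x,0)$ with radii tending to zero. For large $m$ we have $|\sigma_{U_m,d}|\le\kappa\|d\|$ almost everywhere. Since $(x_N,\epsilon_N)$ eventually lies in $U_m$,

$$\limsup_N d^Tv_N\le\lim_N\frac1N\sum_{i=1}^N\sigma_{U_m,d}(\xi^i)=\mathbb E[\sigma_{U_m,d}].$$

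Applying (2.2) to points that attain the suprema within $1/m$ gives $\limsup_m\sigma_{U_m,d}(\xi)\le f^0(\bar x,\xi;d)$ for almost every $\xi$. Hence, by Fatou's lemma,

$$\limsup_N d^Tv_N\le\mathbb E[f^0(\bar x,\xi;d)],\qquad d\in\mathbb Q^n. \tag{3.1}$$

By (2.1) and Assumption 3.1(i), $f^0(\bar x,\xi;\cdot)$ is sublinear and, for almost every $\xi$, $\kappa(\xi)$-Lipschitz. Taking $d=\pm e_j$ in (3.1) therefore shows that $\{v_N\}$ is bounded. By continuity in $d$, each accumulation point $v$ satisfies

$$d^Tv\le\mathbb E[f^0(\bar x,\xi;d)],\qquad d\in R^n. \tag{3.2}$$

(ii) *Writing $v$ as an expectation.* Consider the $L^1$ space of measurable functions $\phi:\Xi\to R^n$ with finite norm $\|\phi\|_1:=\mathbb E[\kappa\|\phi\|]$. The functional

$$\Phi(\phi):=\mathbb E[f^0(\bar x,\xi;\phi(\xi))]$$

is sublinear, and $\Phi(\phi)\le\|\phi\|_1$. By (3.2), it dominates the linear functional $d\mapsto d^Tv$ on the constant functions. The Hahn–Banach theorem extends the latter to a linear functional $\ell\le\Phi$ on the whole space. Then $|\ell(\phi)|\le\|\phi\|_1$. Since the dual of $L^1$ is $L^\infty$, there is a measurable $s$ with $\|s\|\le\kappa$ such that $\ell(\phi)=\mathbb E[\phi^Ts]$.

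Constant functions $\phi$ give $v=\mathbb E[s]$. The functions $\phi=\mathbf 1_Dd$, with $D\subset\Xi$ an arbitrary measurable set, give $d^Ts(\xi)\le f^0(\bar x,\xi;d)$ almost everywhere. Outside a single null set this holds for all rational $d$, and hence for all $d$. By (2.1), $s(\xi)\in\partial_xf(\bar x,\xi)$ almost everywhere. ■

**Theorem 3.1** ([6, Theorem 4.2]) *With probability one, the following holds for every sequence $\{x_N\}$ of KKT points of (1.2) and every accumulation point $\bar x$ of it. Suppose that Assumption 3.1 and the JCQ hold at $\bar x$, that $\hat g$ and $\hat h$ are gradient consistent at $\bar x$, and that $\mathcal N_{\mathcal X}$ is closed at $\bar x$. Then $\bar x$ is a weak KKT point of (1.1).*

**Proof.** Work on $\Omega_0$, along a subsequence with $x_N\to\bar x$. The point $\bar x$ is feasible, because $\mathcal X$ is closed and $\hat g,\hat h$ are continuous. Put $t_N:=1/\|(1,\lambda_N,\mu_N)\|$. By Lemma 3.1 and (2.2), we can pass to a further subsequence along which

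$$v_N\to v\in\mathbb E[\partial_xf(\bar x,\xi)],\qquad A_N\to A\in\partial g(\bar x),\qquad B_N\to B\in\partial h(\bar x),$$

and $t_N(1,\lambda_N,\mu_N)$ tends to a unit vector $(\alpha,\lambda,\mu)$. Multiply (2.3) by $t_N$ and take the limit:

$$-(\alpha v+A^T\lambda+B^T\mu)\in\mathcal N_{\mathcal X}(\bar x),\qquad\lambda\ge0,\qquad\lambda^Tg(\bar x)=0.$$

The JCQ excludes $\alpha=0$. Dividing by $\alpha>0$ gives the weak KKT conditions. ■

The event $\Omega_0$ is chosen before $\bar x$, $V$ and $\kappa$, and the exceptional sets in Assumption 3.1 matter only inside expectations. All these objects may therefore depend on the sample, and $x_N$ need not be chosen measurably.

The argument also covers smoothing without sampling [6, Theorem 3.2]. In that case $v_N=\mathbb E[\nabla_x\hat f(x_N,\xi,\epsilon_N)]$, so $d^Tv_N\le\mathbb E[\sigma_{U_m,d}]$ for large $N$ without any appeal to the strong law. The rest of the proof is unchanged.

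### 3.2 The condition on the normal cone

Closedness of $\mathcal N_{\mathcal X}$ is not listed in the statement of [6, Theorem 4.2], so we explain why Theorem 3.1 loses nothing.

The compact set in that theorem contains a neighborhood of $\bar x$, and [6, Assumption 4.1] places it inside $\mathcal X$. Read literally, this makes $\bar x$ an interior point of $\mathcal X$, where closedness is trivial. Theorem 3.1 also allows boundary points, as is evidently intended in [6]. For these, the proof in [6] takes upper semi-continuity of the normal cone for granted.

When $\mathcal X$ is convex, closedness follows by taking limits in $u_k^T(y-x_k)\le0$ for $y\in\mathcal X$. For general closed sets it can fail, and wherever it fails the conclusion fails too.

**Proposition 3.1** *Suppose that $\mathcal N_{\mathcal X}$ is not closed at $\bar x\in\mathcal X$. Then there is a deterministic problem on $\mathcal X$, without functional constraints, for which all other hypotheses of Theorem 3.1 hold and $\bar x$ is not a weak KKT point.*

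**Proof.** Take $x_k\to\bar x$ in $\mathcal X$ and $u_k\in\mathcal N_{\mathcal X}(x_k)$ with $u_k\to u\notin\mathcal N_{\mathcal X}(\bar x)$. Passing to a subsequence, assume $\|u_k-u\|\le4^{-k}$. Choose a $C^1$ function $b$ supported in $[3/4,5/4]$ with $b(1)=1$, and set

$$w(\epsilon):=u+\sum_{k\ge1}b(2^k\epsilon)(u_k-u),\qquad\hat f(x,\xi,\epsilon):=-w(\epsilon)^Tx.$$

The series and its derivative converge uniformly. Thus $\hat f$ is a $C^1$ smoothing of $f=-u^Tx$, and Assumption 3.1 holds. The conditions on $g$ and $h$ are vacuous.

For $\epsilon_N=2^{-N}$ we have $w(\epsilon_N)=u_N$, so $x_N$ is a KKT point of (1.2). The limit $\bar x$ is not a weak KKT point, because $u\notin\mathcal N_{\mathcal X}(\bar x)$. ■

To exhibit such a set, we recall some facts from [11, Chapter 6]. A vector $u$ is a *regular normal* to $\mathcal X$ at $x$ if $u^T(y-x)\le o(\|y-x\|)$ for $y\in\mathcal X$. Limits of regular normals at points tending to $x$ are *limiting normals*. The limiting normal cone mapping is always closed, and the closed convex hull of its value at $x$ is $\mathcal N_{\mathcal X}(x)$.

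**Example 3.1** (Rockafellar [10]) Let $\mathcal X\subset R^3$ be the union of the surfaces $x_3=\pm x_1x_2$. Every regular normal at $x$ is a multiple of one of the vectors $(\mp x_2,\mp x_1,1)$, so $\mathcal N_{\mathcal X}(0)\subset Re_3$. Near $(t,r,\pm tr)$ with $tr\ne0$, the set is a single smooth surface. Letting $r\to0$ shows that the convex cone $\mathcal N_{\mathcal X}(t,0,0)$ contains both lines $R(0,\mp t,1)$. It therefore contains $e_2$ for every $t\neq0$, and $\mathcal N_{\mathcal X}$ is not closed at $0$.

If the normal vectors in (2.3) are limiting normals, the proof of Theorem 3.1 works for every closed set $\mathcal X$, with no closedness assumption.

### 3.3 Exponential convergence of optimal values

The proof of [6, Theorem 4.3] rests on a stability theorem of Yen [18] and a uniform exponential estimate of Shapiro and Xu [13]. We replace the first by a penalty argument in the manner of McShane [7]. For the second, the usual finite-net argument is needed only at $\epsilon=0$.

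We use Chernoff's bound [3]: if a real random variable has a moment generating function finite near zero, then for each $\delta>0$ there is $\beta>0$ such that the mean of $N$ independent copies deviates from its expectation by more than $\delta$ with probability at most $2e^{-\beta N}$.

Write $\varphi:=(g,h)$, $\hat\varphi:=(\hat g,\hat h)$ and $\mathfrak K:=R^p_+\times\{0\}^q$. The sequence $\{\epsilon_N\}$ is deterministic.

**Theorem 3.2** *Let $x^*$ solve (1.1), with optimal value $\vartheta^*$. Suppose that*

(i) *$\mathcal C\subset\mathcal X$ is a compact neighborhood of $x^*$ relative to $\mathcal X$;*

(ii) *for some $\epsilon_0>0$ and almost every $\xi$, $\hat f(\cdot,\xi,\cdot)$ is $\kappa(\xi)$-Lipschitz on $\mathcal C\times[0,\epsilon_0]$ for the norm $\|x\|+|\epsilon|$;*

(iii) *$\kappa(\xi)$ and each $f(x,\xi)$ with $x\in\mathcal C$ have moment generating functions finite near zero;*

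(iv) *$\hat\varphi$ is gradient consistent at $x^*$, and $0\in\operatorname{int}\{\varphi(x^*)+A\mathcal T_{\mathcal X}(x^*)+\mathfrak K\}$ for all $A\in\partial\varphi(x^*)$.*

*Let $\vartheta_N$ be the optimal value of (1.2) restricted to $\mathcal C$. Then for each $\delta>0$ there are $c,\beta>0$ such that, for all $N$, $|\vartheta_N-\vartheta^*|\le\delta$ with probability at least $1-ce^{-\beta N}$.*

When (1.2) has a solution in $\mathcal C$, as assumed in [6], $\vartheta_N$ is its unrestricted optimal value. The statement in [6] asks only that $x^*\in\mathcal C$. Its proof, however, uses the Lipschitz bound on a neighborhood of $x^*$ (see (4.17) there), and (i) makes this requirement explicit.

**Proof.** (I) *Feasible points near $x^*$.* Put

$$\psi_N(x):=\big(\max\{\hat g(x,\epsilon_N),0\},\ \hat h(x,\epsilon_N)\big),\qquad\rho_N:=\|\psi_N(x^*)\|^{1/2}+1/N,$$

so that $\rho_N\to0$. Let $y_N$ minimize $\|\psi_N(x)\|+\rho_N\|x-x^*\|^2$ over $\mathcal X$. Comparison with $x^*$ gives $\|y_N-x^*\|^2\le\rho_N$.

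Suppose that $\psi_N(y_N)\ne0$ for infinitely many $N$, and put $\eta_N:=\psi_N(y_N)/\|\psi_N(y_N)\|$. Since $\|\psi_N\|^2$ is $C^1$, the minimized function is differentiable at $y_N$. Its negative gradient

$$-\nabla_x\hat\varphi(y_N,\epsilon_N)^T\eta_N-2\rho_N(y_N-x^*)$$

is thus a regular normal to $\mathcal X$ at $y_N$. By (2.2), a subsequence yields $A\in\partial\varphi(x^*)$ and a unit vector $\eta=(\lambda,\mu)$ with $-A^T\eta\in\mathcal N_{\mathcal X}(x^*)$. Moreover, $\lambda\ge0$, and $\lambda_i=0$ whenever $g_i(x^*)<0$. Hence $\eta^Tz\ge0$ for all $z\in\varphi(x^*)+A\mathcal T_{\mathcal X}(x^*)+\mathfrak K$, contrary to (iv). So for large $N$ the point $y_N$ is feasible for (1.2), and it lies in $\mathcal C$ by (i).

(II) *The deterministic error.* The function $F(x):=\mathbb E[f(x,\xi)]$ is $\mathbb E[\kappa]$-Lipschitz on $\mathcal C$. Let $m_N$ be its minimum over the feasible points of (1.2) in $\mathcal C$. By (I), $m_N\le F(y_N)\to\vartheta^*$. Accumulation points of the minimizers are feasible for (1.1), so compactness gives $\liminf m_N\ge\vartheta^*$. Thus $m_N\to\vartheta^*$.

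(III) *The sampling error.* Let $L:=\mathbb E[\kappa]+1$, and let $Y\subset\mathcal C$ be a finite $(\delta/L)$-net. By Chernoff's bound, outside an event of probability at most $ce^{-\beta N}$,

$$\frac1N\sum_{i=1}^N\kappa(\xi^i)\le L,\qquad\max_{y\in Y}\Big|\frac1N\sum_{i=1}^Nf(y,\xi^i)-F(y)\Big|\le\delta.$$

Once $\epsilon_N\le\min\{\epsilon_0,\delta/L\}$, comparison with the nearest point of $Y$ shows that the objective of (1.2) is within $4\delta$ of $F$ throughout $\mathcal C$. Then $|\vartheta_N-m_N|\le4\delta$, and (II) gives $|\vartheta_N-\vartheta^*|\le5\delta$ beyond a deterministic index. Enlarge $c$ to cover the earlier indices and replace $\delta$ by $\delta/5$. ■

## 4 Conclusions

The convergence theorem of [6] for KKT points follows from the scalar inequality (3.1), a Hahn–Banach extension and one normalized limit. The proof applies at every point where the Clarke normal cone mapping is closed, and by Proposition 3.1 the theorem is false at every other point. Under the conditions of Theorem 3.2, exponential convergence of the optimal values needs only a penalty argument and finitely many Chernoff bounds.
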